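\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A direct proof of concentration for sparse generalized Bayesian logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mai's concentration theorem for the fractional posterior in sparse logistic regression with random design and a scaled Student prior. It consists of one lower bound on the normalizing constant, valid for every sample, followed by Markov's inequality. No PAC-Bayesian inequality, Kullback--Leibler computation or variance bound for the log-likelihood is needed. The theorem is obtained with exactly its stated rate and constants, assuming only a first moment of the design. This also closes a gap in the original derivation, where a second-moment term is dropped from the rate.
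\end{abstract}

\section{Introduction}

Logistic regression is a standard model for binary classification. When there are more predictors than observations, it is usually fitted under a sparsity assumption. Penalized likelihood methods for this setting are analyzed in \cite{AG}, and Bayesian methods in \cite{Jiang,JG,RSC}, among others.

In the generalized Bayesian approach, the likelihood is raised to a power $\alpha\in(0,1)$. The resulting fractional posterior can be studied without tests or sieves, because the mean of the tempered likelihood ratio is an explicit function of the R\'enyi divergence. This idea is due to Walker and Hjort \cite{WH} and was developed in \cite{Zhang,BPY,AR}; we use it too. Alquier and Ridgway \cite{AR} applied it to logistic regression with a Gaussian prior. More recently, Khribch and Alquier \cite{KA} gave bounds in expectation for logistic regression through mutual information. For the sparsity prior of Dalalyan and Tsybakov \cite{DT}, Mai \cite[Theorem 3.1]{Mai} stated a high-probability bound that adapts to the unknown sparsity. That theorem is the subject of this note.

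The only earlier proof we know of is the one in \cite{Mai}. It verifies the three hypotheses of \cite[Theorem 2.4]{AR} for a translated and truncated copy of the prior. That general theorem rests on a PAC-Bayesian inequality, the Donsker--Varadhan formula and a variance bound. The verification imports two further lemmas, derived from \cite{DT}, on the second moment and the relative entropy of the translated prior.

We replace this chain by a pointwise comparison of densities, which bounds the denominator of the posterior from below by a product of independent factors. Markov's inequality then finishes the proof. Apart from elementary inequalities, the only result we quote is the classical fact that marginals of log-concave functions are log-concave. It serves only to keep the second moment of the design out of the rate, which the earlier argument does not achieve (Remark \ref{rmk_gap}). The weaker bound that the earlier argument does support takes just a few lines after the density comparison (Remark \ref{rmk_short}).

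Section \ref{sc_model} describes the model and the prior. Section \ref{sc_results} states the theorem and compares the two proofs, and Section \ref{sc_discussion} concludes. The proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}
\label{sc_model}

\subsection{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\|\cdot\|_0$ for the number of nonzero coordinates. Let $P_\theta$ be the law of a pair $(Y,X)\in\{-1,1\}\times\R^d$ in which the law of $X$ does not depend on $\theta$, and the conditional probability of $Y=y$ given $X=x$ is
\[
p_\theta(y,x)=\sigma(yx^\top\theta),\qquad \sigma(z)=\frac1{1+e^{-z}}.
\]
The observations $Z_i=(Y_i,X_i)$, $1\le i\le n$, are independent with law $P_{\theta_0}$, and $s^*=\|\theta_0\|_0$.

For $\alpha\in(0,1)$ and a prior $\pi$, the fractional posterior is
\[
\pi_{n,\alpha}(\dd\theta)=\frac{\Lambda(\theta)\,\pi(\dd\theta)}{\int\Lambda\,\dd\pi},
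\qquad
\Lambda(\theta)=\prod_{i=1}^n\left(\frac{p_\theta(Z_i)}{p_{\theta_0}(Z_i)}\right)^{\alpha}.
\]
The affinity and the $\alpha$-R\'enyi divergence between the joint laws are
\[
a(\theta)=\E\left[\left(\frac{p_\theta(Z_1)}{p_{\theta_0}(Z_1)}\right)^{\alpha}\right],
\qquad
D_\alpha(P_\theta,P_{\theta_0})=\frac{\log a(\theta)}{\alpha-1}.
\]
Put $\psi(\theta)=n(1-\alpha)D_\alpha(P_\theta,P_{\theta_0})$. By independence,
\begin{equation}
\label{eq_identity}
\E\,\Lambda(\theta)=a(\theta)^n=e^{-\psi(\theta)}.
\end{equation}

\subsection{Prior specification}

Let $\tau=1/(n\sqrt d)$ and $C_1>2d\tau$. As in \cite{DT,Mai}, the prior has density
\[
\pi(\theta)\propto\one\{\|\theta\|_1\le C_1\}\prod_{j=1}^d(\tau^2+\theta_j^2)^{-2}.
\]
Without the truncation, the variables $\theta_j/\tau$ would be independent with density $q(u)=q(0)(1+u^2)^{-2}$. The integrals of $(1+u^2)^{-2}$ and $u^2(1+u^2)^{-2}$ over $\R$ are both equal to $2\arctan 1<\sqrt3$. Hence
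\begin{equation}
\label{eq_q}
\int u^2q(u)\,\dd u=1,\qquad q(0)>\frac1{\sqrt3}.
\end{equation}
Given the other coordinates, the truncation restricts $\theta_j$ to an interval centered at zero, which can only lower its second moment. Therefore
\begin{equation}
\label{eq_priormoment}
\int\|\theta\|^2\,\pi(\dd\theta)\le d\tau^2=n^{-2}.
\end{equation}

\section{Concentration results}
\label{sc_results}

\begin{asm}
\label{asm_moment}
The design satisfies $K_1:=2\,\E\|X_1\|<\infty$.
\end{asm}

The following is \cite[Theorem 3.1]{Mai}, with its hypothesis $\E\|X_1\|^2<\infty$ weakened to Assumption \ref{asm_moment}.

\begin{thm}
\label{thm_main}
Suppose that Assumption \ref{asm_moment} holds and $\|\theta_0\|_1\le C_1-2d\tau$. Define
\[
\varepsilon_n=\frac{K_1\vee 4s^*\log\big(C_1n\sqrt d/s^*\big)}{n}.
\]
Then, for all $\alpha,\varepsilon,\eta\in(0,1)$,
\[
\PP\left[\int D_\alpha(P_\theta,P_{\theta_0})\,\pi_{n,\alpha}(\dd\theta)
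\le\frac{(\alpha+1)\varepsilon_n+\alpha\sqrt{\frac{\varepsilon_n}{n\eta}}+\frac{\log(1/\varepsilon)}{n}}{1-\alpha}\right]
\ge1-\varepsilon-\eta.
\]
\end{thm}

The formula for $\varepsilon_n$ presupposes $s^*\ge1$, which we assume from now on. The theorem also holds for $s^*=0$ if one reads $\varepsilon_n=K_1/n$; see Remark \ref{rmk_zero}.

The proof rests on the following inequality, which Lemma \ref{lem_denominator} establishes for every sample:
\begin{equation}
\label{eq_key}
\int\Lambda\,\dd\pi\ge\frac{e^{-n\varepsilon_n}}{M},
\qquad
M:=\prod_{i=1}^n\left(1+\frac{\alpha\|X_i\|}{\sqrt2\,n}\right).
\end{equation}
Each factor of $M$ is affine in $\|X_i\|$, which is why one moment is enough. Lower bounds on a logistic marginal likelihood that hold for every sample are familiar in online learning, where they appear as regret bounds \cite{KN,Shamir}.

\begin{rmk}
\label{rmk_gap}
Let $K_2=4\,\E\|X_1\|^2$. The proof in \cite{Mai} arrives at the rate
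\[
\frac{K_1}{n}\vee\frac{K_2}{n^2}\vee\frac{4s^*\log(C_1n\sqrt d/s^*)+\log2}{n},
\]
whose middle term also appears in \cite[Corollary 3.3]{AR}. It then discards that term on the ground that $K_1^2\le K_2$. This inequality gives no upper bound on $K_2$. For example, if $\|X_1\|$ equals $1/\delta$ with probability $\delta$ and is zero otherwise, then $K_1=2$ and $K_2=4/\delta$. The term $\log2$ is also absent from the statement in \cite{Mai}. Theorem \ref{thm_main} shows that the statement is nevertheless correct.
\end{rmk}

\begin{rmk}
\label{rmk_short}
If the term $K_2/n^2$ is kept, the first half of Lemma \ref{lem_denominator} is all that is needed. Let $\varepsilon_n'=\varepsilon_n\vee(K_2/n^2)$ and $\xi=(\sqrt2/n)\sum_i\|X_i\|$. The ball $\|\theta-\theta_0\|\le\sqrt2/n$ has prior mass at least $e^{-n\varepsilon_n}$, and $\Lambda\ge e^{-\alpha\xi}$ on it because $\log\sigma$ is $1$-Lipschitz. By Jensen's inequality,
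\[
\int\psi\,\dd\pi_{n,\alpha}\le\log\int e^\psi\,\dd\pi_{n,\alpha}\le n\varepsilon_n+\alpha\xi+\log N,
\qquad N:=\int e^\psi\Lambda\,\dd\pi .
\]
Here $\E N=1$ by \eqref{eq_identity}, and both the mean and the variance of $\xi$ are at most $n\varepsilon_n'$. Markov's inequality for $N$ and Chebyshev's inequality for $\xi$ give the theorem with $\varepsilon_n'$ in place of $\varepsilon_n$.
\end{rmk}

The bound in expectation of \cite[Theorem 3.2]{Mai} also follows from \eqref{eq_key}.

\begin{cor}
\label{cor_expectation}
In the setting of Theorem \ref{thm_main},
\[
\E\int D_\alpha(P_\theta,P_{\theta_0})\,\pi_{n,\alpha}(\dd\theta)\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n.
\]
\end{cor}

\section{Discussion and Conclusion}
\label{sc_discussion}

Sparsity enters the proof only once, when the prior density near $\theta_0$ is compared with a symmetric product density. The symmetry then makes a large covariate cost a linear factor in the normalizing constant, where the plain Lipschitz bound would cost an exponential one. The expectations that remain factor over the observations, so no variance has to be estimated.

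The argument is written for the exact fractional posterior, which is the object of Theorem \ref{thm_main}. The general theorem of \cite{AR} also covers variational approximations, which we do not treat here.

\appendix
\section{Proofs}
\label{sc_proofs}

Throughout, $A=n\varepsilon_n$. Since $C_1>2d\tau\ge2s^*\tau$, we have
\[
A\ge K_1,\qquad A\ge4s^*\log\frac{C_1}{\tau s^*}\ge4\log2>2.
\]

\subsection{Proofs of Section \ref{sc_results}}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Put $t=(1+\alpha)A+\alpha\sqrt{A/\eta}+\log(1/\varepsilon)$. We must show that $\int\psi\,\dd\pi_{n,\alpha}>t$ has probability at most $\varepsilon+\eta$. By independence, $\E M\le(1+\alpha A/n)^n\le e^{\alpha A}$, so $\PP(M>e^{\alpha A}/\eta)\le\eta$. It thus suffices to prove $\PP(\Omega)\le\varepsilon$ for
\[
\Omega=\Big\{\int\psi\,\dd\pi_{n,\alpha}>t,\ \ M\le e^{\alpha A}/\eta\Big\}.
\]
For real $x$ we have $1+x\le e^x\one\{x>-1\}$. Together with \eqref{eq_key}, this shows that on $\Omega$,
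\[
1<\int(1+\psi-t)\,\dd\pi_{n,\alpha}\le e^{A-t}\int_{\{\psi>t-1\}}e^\psi M\Lambda\,\dd\pi .
\]
Multiplying by $\one_\Omega$ and taking expectations gives
\begin{equation}
\label{eq_markov}
\PP(\Omega)\le e^{A-t}\int_{\{\psi>t-1\}}F\,\dd\pi,
\qquad
F(\theta):=e^{\psi(\theta)}\,\E[\one_\Omega M\Lambda(\theta)].
\end{equation}
We bound $F$ separately outside and inside the ball $U=\{\theta:\ n\|\theta\|\le1/(\alpha\sqrt A)\}$.

\smallskip
\emph{Outside $U$.} The definition of $\Omega$ and \eqref{eq_identity} give $F\le e^{\alpha A}/\eta$. Moreover, $\pi(U^c)\le\alpha^2A$ by \eqref{eq_priormoment} and Markov's inequality.

\smallskip
\emph{Inside $U$.} Let $\theta\in U$ satisfy $\psi(\theta)>t-1$. Use Jensen's inequality, $p_{\theta_0}\le1$ and $-\log\sigma(z)\le\log2+|z|$ to get
\[
\psi(\theta)\le\alpha n\,\E[-\log p_\theta(Z_1)]
\le\alpha n\big(\log2+\tfrac12A\|\theta\|\big)
\le\alpha n\log2+\tfrac12\sqrt A .
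\]
On the other hand, $\psi(\theta)>t-1\ge\alpha\sqrt A+\frac12\sqrt A$, because $A>2$. Hence $\sqrt A<n\log2$. The last display then gives $\psi(\theta)\le\frac32n\log2$, that is, $a(\theta)\ge2^{-3/2}$.

Given $X_1$, the ratio $p_\theta(Z_1)/p_{\theta_0}(Z_1)$ has mean one, so its $\alpha$-th power has mean at most one. By independence, it follows that
\begin{equation}
\label{eq_factor}
F(\theta)\le\frac{\E[M\Lambda(\theta)]}{a(\theta)^n}
\le\left(1+\frac{\alpha\,\E\|X_1\|}{\sqrt2\,n\,a(\theta)}\right)^{n}
\le\left(1+\frac{\alpha K_1}{n}\right)^n\le e^{\alpha A}.
\end{equation}

\smallskip
Insert the two bounds in \eqref{eq_markov}. Since $1+x^2\le e^x$ for $x\ge0$,
\[
\PP(\Omega)\le e^{(1+\alpha)A-t}\Big(1+\frac{\alpha^2A}{\eta}\Big)
\le e^{(1+\alpha)A+\alpha\sqrt{A/\eta}-t}=\varepsilon. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_expectation}]
Let $N=\int e^\psi\Lambda\,\dd\pi$. Jensen's inequality and \eqref{eq_key} give $\int\psi\,\dd\pi_{n,\alpha}\le A+\log M+\log N$. Since $\E M\le e^{\alpha A}$ and $\E N=1$, the right side has mean at most $(1+\alpha)A$.
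\end{proof}

\subsection{Lemmas}

We use Pr\'ekopa's theorem \cite[Theorem 6]{Prekopa}, also given in \cite[Theorem 3.3]{SW}: if $h$ is log-concave on $\R\times\R^{d-1}$, then $u\mapsto\int h(u,z)\,\dd z$ is log-concave. The reduction to one dimension below is borrowed from a standard proof of the Khatri--\v{S}id\'ak inequality; see \cite{SSZ}.

\begin{lemma}
\label{lem_product}
Let $h$ be a bounded, even, log-concave function on $\R^d$ that vanishes for $\|w\|>r$, or a mixture of such functions. For all $v_1,\dots,v_n\in\R^d$,
\[
\int h(w)\,e^{-\sum_i|v_i^\top w|}\,\dd w\ge\prod_{i=1}^n\frac1{1+r\|v_i\|}\int h(w)\,\dd w .
\]
\end{lemma}

\begin{proof}
By linearity we may take $h$ log-concave. Then $h(w)e^{-|v^\top w|}$ satisfies the same hypotheses as $h$, so by induction it suffices to treat a single vector $v\ne0$. The marginal $f$ of $h$ in the direction $v/\|v\|$ is even, log-concave and supported in $[-r,r]$. In particular, it is nonincreasing on $[0,r]$. Two nonincreasing functions on an interval are nonnegatively correlated, so with $b=r\|v\|$,
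\[
\int_0^rf(u)e^{-\|v\|u}\,\dd u\ge\frac{1-e^{-b}}{b}\int_0^rf(u)\,\dd u\ge\frac1{1+b}\int_0^rf(u)\,\dd u. \qedhere
\]
\end{proof}

The first half of the next lemma is a pointwise counterpart of the relative entropy bound in \cite{DT}, from which we take the idea of paying only for the nonzero coordinates of $\theta_0$.

\begin{lemma}
\label{lem_denominator}
In the setting of Theorem \ref{thm_main}, we have $\pi(\|\theta-\theta_0\|\le\sqrt2/n)\ge e^{-A}$, and \eqref{eq_key} holds for every sample.
\end{lemma}

\begin{proof}
\emph{The prior.} Let $S$ be the support of $\theta_0$. Define $g(w)=\prod_jg_j(w_j)$, where $g_j$ is the uniform density on $[-\sqrt3,\sqrt3]$ for $j\in S$, and $g_j=q$ otherwise. Every $g_j$ has second moment one. By Markov's inequality, the ball $B=\{\|w\|\le\sqrt{2d}\}$ therefore satisfies $\int_Bg\ge1/2$.

Write $\theta=\theta_0+\tau w$ and $b_j=|\theta_{0,j}|/\tau$. If $w\in B$, then $\|w\|_1\le2d$, so $\|\theta\|_1\le C_1$. On $B$, the prior density of $w$ is thus at least $\prod_jq(\theta_{0,j}/\tau+w_j)$. Since $1+(b_j+\sqrt3)^2\le(b_j+2)^2$, \eqref{eq_q} gives
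\[
q(\theta_{0,j}/\tau+w_j)\ge2(b_j+2)^{-4}g_j(w_j),\qquad j\in S .
\]
Also $\sum_{j\in S}(b_j+2)\le C_1/\tau$, so the arithmetic--geometric mean inequality yields
\[
\prod_{j\in S}(b_j+2)^4\le\Big(\frac{C_1}{\tau s^*}\Big)^{4s^*}\le e^A .
\]
As $S$ is not empty, the prior density of $w$ is at least $2e^{-A}g$ on $B$. Integrating over $B$ proves the first claim, because $\tau\sqrt{2d}=\sqrt2/n$.

\smallskip
\emph{The likelihood.} The function $\log\sigma$ is increasing and $1$-Lipschitz, so $\log\sigma(z+u)-\log\sigma(z)\ge(u-|u|)/2$. With $v_i=\alpha\tau Y_iX_i/2$, we obtain
\begin{equation}
\label{eq_symmetry}
\int\Lambda\,\dd\pi
\ge2e^{-A}\int_Bg(w)\,e^{\sum_iv_i^\top w-\sum_i|v_i^\top w|}\,\dd w
\ge2e^{-A}\int_Bg(w)\,e^{-\sum_i|v_i^\top w|}\,\dd w .
\end{equation}
The second step averages over $w$ and $-w$ and uses $\cosh\ge1$. Each $g_j$ is even and nonincreasing on $[0,\infty)$, so
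\[
\one_B(w)g(w)=\int_{(0,\infty)^d}\one\{w\in B,\ g_j(w_j)>\lambda_j\text{ for all }j\}\,\dd\lambda
\]
is a mixture of indicators of symmetric convex subsets of $B$. Apply Lemma \ref{lem_product} with $r=\sqrt{2d}$. Since $r\|v_i\|=\alpha\|X_i\|/(\sqrt2\,n)$, the last integral in \eqref{eq_symmetry} is at least $1/(2M)$. This proves \eqref{eq_key}.
\end{proof}

\begin{rmk}
\label{rmk_zero}
For completeness, consider $\theta_0=0$ with the convention $\varepsilon_n=K_1/n$. Draw $w=\theta/\tau$ from the prior. Given $w$, draw independent $V_j\ge|w_j|$ with $\PP(V_j>u\mid w)=q(u)/q(w_j)$ for $u\ge|w_j|$. Given $V$, the vector $w$ is then uniform on the symmetric convex set $\{\|w\|_1\le C_1/\tau,\ |w_j|\le V_j\text{ for all }j\}$. Moreover, $\E[V_j^2\mid w]=1+2w_j^2$, so $\E\|V\|\le\sqrt{3d}\le2\sqrt d$ by \eqref{eq_priormoment}.

Symmetrize as in \eqref{eq_symmetry} and apply Lemma \ref{lem_product} with $r=\|V\|$. The resulting bound is convex and nonincreasing in $r$, so averaging over $V$ gives $\int\Lambda\,\dd\pi\ge1/M_0$, where $M_0=\prod_i(1+\alpha\|X_i\|/n)$. Since $p_{\theta_0}=1/2$, we have $a(\theta)\ge2^{\alpha-1}\ge1/2$ for every $\theta$. The factorization in \eqref{eq_factor} now gives $e^{\psi(\theta)}\E[M_0\Lambda(\theta)]\le e^{\alpha K_1}$. Hence $\E\exp(\int\psi\,\dd\pi_{n,\alpha})\le e^{\alpha K_1}$ by Jensen's inequality, and Markov's inequality proves the theorem in this case too.
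\end{rmk}

\end{document}
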